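# Reordering Alone Gives MILU a Polylogarithmic Condition Number for Dirichlet Problems on Quasi-Uniform Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Modified Incomplete LU (MILU) preconditioner on a graph has no fill-in and no parameter other than the order of the vertices. For elliptic problems with mesh size $h$, the known estimates of its condition number are of order $h^{-1}$. We prove that a suitable order reduces the condition number to $\mathcal O(|\log h|^{\gamma})$, where $\gamma$ depends only on the dimension. The result holds in every dimension $d\ge2$ for Dirichlet problems on quasi-uniform, locally connected meshes whose edge weights are within a constant factor of each other. The mesh may be unstructured, and no smoothness of the coefficients or the boundary is needed. We also show that, on the uniform grid of a cube, the bound given by the Localized Estimator of Condition Number (LECN) is at least of order $h^{-1}$ for every vertex order. It therefore cannot detect the improvement. Our constants are large, and the result is asymptotic.

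**Key words.** Preconditioner, MILU, Ordering, Unstructured Mesh, Poisson Equation

**MSC codes.** 65F08, 65F35, 05C50, 65N22

## 1. Introduction

The cost of solving a discretized elliptic equation by the Conjugate Gradient (CG) method is governed by the condition number, which grows like $h^{-2}$ for mesh size $h$. Incomplete factorizations are among the simplest ways to reduce it. The Modified Incomplete LU (MILU) preconditioner is especially economical: it reuses the off-diagonal entries of the matrix and computes one new number per vertex from a row-sum condition.

Dupont, Kendall and Rachford [5] and Gustafsson [7] obtained condition numbers $\mathcal O(h^{-1})$ for modified factorizations with small diagonal perturbations. Unperturbed factorizations were analyzed by Beauwens [1] and Bern et al. [2], and on irregular domains by Yoon and Min [16] and Hwang et al. [11]. The order of the unknowns has long been known to matter [4], and the sectored order of [11] improves the constant. Hwang, Park, Lee, Hahn and Kang [10] formulated MILU for any order on a weighted graph and bounded its condition number by the *Localized Estimator of Condition Number* (LECN). They derived the rate $h^{-1}$ for wide stencils, quadtrees and octrees. They left open the optimal order, the tightness of the estimator, and the case of unstructured meshes.

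Better rates are known when fill-in is allowed. For isotropic five-point problems, the recursive red-black factorization gives $\mathcal O(h^{-0.306})$ [14]. Sparsified and randomized Cholesky factorizations give bounded condition numbers [12, 13]. All of these create new edges. Another approach keeps the sparsity pattern and optimizes the entries numerically [15]. To our knowledge, no order has been shown to give MILU itself a condition number $o(h^{-1})$, even for the five-point Laplacian.

In this paper, we show that the best order removes the power of $h$ entirely. For Dirichlet problems on quasi-uniform, locally connected meshes with comparable edge weights, we construct an order with
$$\kappa(M^{-1}A)=\mathcal O(|\log h|^{\gamma}).$$
The matrix and the MILU recurrence are unchanged. On the uniform grid of a cube, every order has maximal LECN at least of order $h^{-1}$, so the estimator can be too large by a factor $h^{-1+o(1)}$.

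The proof views an order as a rule for repeated local averaging. We design a rule that compresses long intervals to a few grid points, averages there, and expands them again. In this way it carries out multigrid V-cycles [8], with Chaikin's subdivision [3] as prolongation, while using only local operations. We then show that a vertex order on any of our meshes can imitate this rule.

Section 2 states the main result and reduces it to a gradient estimate. Section 3 constructs and analyzes the averaging rule on a uniform grid. Section 4 transfers it to a general mesh. The technical proofs are collected in Appendix A.

## 2. MILU Preconditioners on Meshes

### 2.1. Problem Setting

Let $\mathcal V$ be a finite set, and let $A$ be a symmetric positive definite matrix with
$$\langle Av,v\rangle=\sum_{\{K,K'\}\subset\mathcal V}c_{K,K'}(v_K-v_{K'})^2+\sum_{K\in\mathcal V}b_Kv_K^2,\qquad c_{K,K'},\,b_K\ge0. \tag{2.1}$$
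Two vertices are neighbors if $c_{K,K'}>0$. Given a total order on $\mathcal V$, the earlier neighbors of $K$ are its *precursors* $p(K)$, and the later ones are its *successors* $s(K)$. Put $\sigma_K=\sum_{K'\in s(K)}c_{K,K'}$.

Write $A=L+D+L^\top$ in this order, with $D$ diagonal and $L$ strictly lower triangular. As in [10], the MILU preconditioner is
$$M=(L+E)E^{-1}(L+E)^\top,$$
where $E=\operatorname{diag}(e_K)$ is determined by $M\mathbf 1=A\mathbf 1$. Equivalently,
$$e_K=b_K+\sigma_K+\sum_{K'\in p(K)}c_{K,K'}\Big(1-\frac{\sigma_{K'}}{e_{K'}}\Big). \tag{2.2}$$
We call the order *admissible* if every $e_K$ is positive. By induction, $e_K\ge b_K+\sigma_K$ as long as the recurrence is defined. Hence the order is admissible whenever $b_K+\sigma_K>0$ for all $K$.

In the following definitions, lengths are measured in units of the mesh size.

**Definition 2.1 (Mesh).** Let $\Theta\ge1$. A **$\Theta$-mesh** is a weighted graph with vertices in $\mathbb R^d$ such that:

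- (M1) every closed unit ball contains at least one and at most $\Theta$ vertices;
- (M2) every edge has length at most $\Theta$ and weight in $[\Theta^{-1},\Theta]$;
- (M3) any two vertices at distance at most $3$ are joined by a path of at most $\Theta$ edges.

**Definition 2.2 (Dirichlet Matrix).** Let $\mathcal V$ be a finite set of vertices of a $\Theta$-mesh. A **Dirichlet matrix** on $\mathcal V$ is a matrix (2.1) in which the $c_{K,K'}$ are the edge weights of the mesh, and $b_K\ge\Theta^{-1}$ whenever $K$ has a mesh neighbor outside $\mathcal V$.

### 2.2. Main Result

**Theorem 2.3.** *For $d\ge2$ and $\Theta\ge1$, there are constants $\gamma=\gamma(d)$ and $C=C(d,\Theta)$ with the following property. Let $\mathcal V$ be a set of vertices of a $\Theta$-mesh, with diameter at most $n$, where $n\ge2$. Then there is a total order on $\mathcal V$ that is admissible for every Dirichlet matrix $A$ on $\mathcal V$ and satisfies*
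$$\kappa(M^{-1}A)\le C(\log n)^{\gamma}.$$

On a fixed domain, $n=\mathcal O(h^{-1})$. Given this order, preconditioned CG reduces the energy error by a factor $\varepsilon$ in $\mathcal O(|\log h|^{\gamma/2}\log(2/\varepsilon))$ iterations, each of linear cost. The order depends on the edge weights.

**Remark 2.4.** After rescaling lengths and weights, the theorem covers the following cases.

- (a) The scheme of Gibou et al. [6] on any bounded domain. The weights may also vary arbitrarily between two positive constants.
- (b) Unstructured two-point finite volume schemes and linear finite elements, provided that their graphs and weights satisfy Definitions 2.1 and 2.2. The part of the mesh outside $\mathcal V$ does not enter $A$ and may be chosen freely.
- (c) The $r$-fold uniform refinement of a fixed quadtree or octree, as studied in [10] and extended by reflection. The bound $\mathcal O(2^r)$ becomes $\mathcal O(r^\gamma)$, with a constant depending on the initial tree and the coefficient contrast.

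### 2.3. Energy Analysis for MILU

For $\sigma_K>0$, let $\bar v_K=\sigma_K^{-1}\sum_{K'\in s(K)}c_{K,K'}v_{K'}$ be the average of $v$ over the successors of $K$. The next lemma removes the nonlinear recurrence (2.2) from the problem.

**Lemma 2.5.** *For every admissible order,*
$$\sum_Kb_Kv_K^2+\sum_{\sigma_K>0}\sigma_K(v_K-\bar v_K)^2\le\langle Mv,v\rangle\le\langle Av,v\rangle .$$

*Proof.* The matrix $A-M=D-E-LE^{-1}L^\top$ has zero row sums. This gives the standard identity, also used in [10],
$$\langle(A-M)v,v\rangle=\sum_K\frac1{e_K}\sum_{\{K_1,K_2\}\subset s(K)}c_{K,K_1}c_{K,K_2}(v_{K_1}-v_{K_2})^2\ge0. \tag{2.3}$$
When $\sigma_K>0$, the inner sum equals
$$\sigma_K\Big(\sum_{K'\in s(K)}c_{K,K'}(v_K-v_{K'})^2-\sigma_K(v_K-\bar v_K)^2\Big).$$
Use $e_K\ge\sigma_K$ and subtract (2.3) from (2.1). ∎

The LECN of [10] is $\tau_K=e_K/(e_K-\sigma_K)\in[1,\infty]$, and it is proved there that $\kappa(M^{-1}A)\le\max_K\tau_K$. This bound cannot yield Theorem 2.3.

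**Proposition 2.6.** *For every matrix (2.1) and every admissible order, $\tau=\max_K\tau_K$ satisfies*
$$12\tau^2+2\ge\lambda_{\min}(D^{-1}A)^{-1}.$$
*In particular, for the standard Dirichlet Laplacian on a cube, $\tau\ge ch^{-1}$ with $c>0$ independent of the order.*

*Proof.* We may assume $\tau<\infty$. By the definition of $M$,
$$\langle Mv,v\rangle=\sum_K\Big(\frac{e_K^{1/2}v_K}{\tau_K}+e_K^{-1/2}\sum_{K'\in s(K)}c_{K,K'}(v_K-v_{K'})\Big)^2 .$$
This is at most $\langle Av,v\rangle$. By Cauchy–Schwarz, so is the sum of the squares of the second terms in the parentheses. Hence $\sum_Ke_Kv_K^2\le4\tau^2\langle Av,v\rangle$. Applying $v_{K'}^2\le2v_K^2+2(v_K-v_{K'})^2$ for $K'\in s(K)$ gives
$$\langle Dv,v\rangle\le3\sum_Ke_Kv_K^2+2\langle Av,v\rangle\le(12\tau^2+2)\langle Av,v\rangle .$$
On the cube, $\lambda_{\min}(D^{-1}A)=\mathcal O(h^2)$. ∎

**Remark 2.7.** Bounded degree alone does not suffice for Theorem 2.3. Consider a ring of $N$ vertices with unit weights and $b_K=N^{-2}$. Let $v=1/2$ at the first vertex of the order, and let $v$ increase linearly from $0$ to $1$ along the rest of the ring. Then $\langle Av,v\rangle\ge1/2$, while (2.3) gives $\langle Mv,v\rangle=\mathcal O(1/N)$. Since $M\mathbf 1=A\mathbf 1$, every order has condition number at least $cN$.

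Read in reverse order, any vector $v$ is generated by taking averages $\bar v_K$ and adding residuals $v_K-\bar v_K$. By Lemma 2.5, we need an order for which these residuals control the gradient of $v$.

## 3. An Averaging Scheme on Uniform Grids

We regard one coordinate of $\mathbb Z^d$ as time and construct a sequence of local averaging operators on $\mathbb Z^{d-1}$.

Fix an integer $J\ge1$. Let $R$ and $\Lambda=2^q$ be the least powers of two with
$$R\ge800(J+1),\qquad \Lambda\ge512\,dR(J+1)^2. \tag{3.1}$$
Constants $C$ depend only on $d$ and, in Section 4, on $\Theta$. We write $a\lesssim b$ if $a\le CJ^{\gamma}b$ for an exponent $\gamma$ depending only on $d$. Thus $R,\Lambda\lesssim1$. All unmarked norms are $\ell^2$ norms.

### 3.1. Kernels and Steps

A *kernel* is a nonnegative matrix $T$ on $\mathbb Z$ that has unit row sums, preserves nondecreasing sequences, and has finite range $\operatorname{rg}T=\sup\{|y-k|:T(y,k)\ne0\}$.

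Let $\nabla u(y)=u(y+1)-u(y)$ and $\iota(y)=y$. Then $\nabla T=\widehat T\nabla$, where $\widehat T(y,k)=\nabla(T\mathbf 1_{(k,\infty)})(y)$. The matrix $\widehat T$ is nonnegative, has unit column sums, and has range at most $\operatorname{rg}T$. Define
$$\alpha(T)=\|T^\top\mathbf 1\|_\infty,\qquad\beta(T)=\|\widehat T\mathbf 1\|_\infty=\|\nabla T\iota\|_\infty .$$
Both quantities are submultiplicative. By Schur's test and finiteness of the range,
$$\|T\|^2\le\alpha(T),\qquad\|\widehat T\|^2\le\beta(T),\qquad1\le\alpha(T),\beta(T)\le2\operatorname{rg}T+1. \tag{3.2}$$

A kernel is *neutral* if $\alpha=\beta=1$. A *mixer of width $\lambda$* is a neutral kernel $Q$ such that $\operatorname{rg}Q\le33d\lambda$, all entries of $Q$ and $\widehat Q$ are at most $1/\lambda$, and $\|\nabla Q\|\le2/\lambda$. For any kernel $T$, the entries of $TQ$ and $\widehat Q\widehat T$ are then at most $1/\lambda$. Therefore
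$$\alpha(TQ),\ \beta(QT)\le C(1+\operatorname{rg}T/\lambda). \tag{3.3}$$

On $\mathbb Z^{d-1}$ we use tensor products $T=T^1\otimes\dots\otimes T^{d-1}$ of kernels. We call $T^\omega$ the *factor in direction $\omega$*, and set $\alpha(T)=\prod_\omega\alpha(T^\omega)$ and $\beta(T)=\prod_\omega\beta(T^\omega)$.

Let $\tilde u$ denote the piecewise linear interpolant of a sequence $u$. A *move* is a kernel
$$T_\phi u(y)=\int_{y-1/2}^{y+1/2}\tilde u(\phi(x))\,dx,$$
where $\phi$ is nondecreasing and $|\phi(x)-x|\le R+1$. If $\phi$ is a piecewise linear homeomorphism, a change of variables shows that
$$\begin{aligned}&T_\phi^\top\mathbf 1(k)\text{ is an average of }(\phi^{-1})'\text{ over }[k-1,k+1],\\&\widehat T_\phi\mathbf 1(y)\text{ is an average of }\phi'\text{ over }[y-\tfrac12,y+\tfrac32].\end{aligned} \tag{3.4}$$
A *step* acts by one or two moves in one direction and by the identity in the other directions. Its range is at most $3R$.

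We need one special kind of step. Take disjoint integer intervals $[y_-,y_+)$ with lengths between $2$ and $R$. For each, choose integer *reading sites* $y_-\le k_-\le k_+\le y_+$ and a nondecreasing function $\theta$ with values in $[0,1]$. The corresponding *overwrite* replaces $u(y)$ on the interval by
$$(1-\theta(y))u(k_-)+\theta(y)u(k_+)$$
and leaves the other sites unchanged. It is a product of two moves whose maps are constant on unit cells. The first map sends $y_-$ to $k_-$ and the rest of the interval to $k_+$. The second sends $y$ to $y_-+\theta(y)$.

### 3.2. Pinches and V-Cycles

Put $\lambda_i=R2^i$. The *anchors* of level $i$ are the points of $\mathcal A_i=\lambda_i(\mathbb Z+\frac12)$. For $a\in\mathcal A_i$, the interval $[a+\lambda_i/64,\,a+63\lambda_i/64]$ is a *core*.

For $1\le k\le2^i$, let $\Phi_k$ be the piecewise linear homeomorphism of $\mathbb R$ that fixes $\mathcal A_i$, has slope $k/2^i$ on the cores, and has slope $32-31k/2^i$ elsewhere. Thus $\Phi_{2^i}$ is the identity, while $\Phi_1$ shrinks each core to length $31R/32$. We call $k$ the *index*, and $\Phi_k^{-1}(y)$ the *label* of the site $y$ at index $k$.

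Let $2^{\nu(k)}$ be the largest power of two dividing $k$. The next two definitions are recursive in the level, and all levels are at most $J$.

**Definition 3.1 (Pinch).** A **pinch** of level $i\ge0$ in a given direction has three phases.

1. In the *first half*, the index decreases from $2^i$ to $1$.
2. The *throat* is an overwrite on the images of the cores under $\Phi_1$. For the core following the anchor $a$, the reading sites have labels $a+\lambda_i/32$ and $a+31\lambda_i/32$. The value $\theta(y)$ is the multiple of $1/4$ nearest to $(\Phi_1^{-1}(y)-a)/\lambda_i$, with ties rounded up.
3. In the *second half*, the index increases from $1$ to $2^i$.

A change of index from $k$ to $k'=k\pm1$ is the move with $\phi=\Phi_k\circ\Phi_{k'}^{-1}$. In each half, at every index $k$ with $\nu(k)>q$, a group of level $\nu(k)-q$ is inserted.

**Definition 3.2 (V-Cycle and Group).** A **V-cycle** of level $j\ge1$ in a given direction consists of an opening step, pinches of levels $0,1,\dots,j,j-1,\dots,1$, and a closing step.

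The opening step has two moves. For each $a\in\mathcal A_0$, the first map sends $[a-\frac12,a+\frac12]$ affinely onto $[a-\frac R2,a+\frac R2]$, and it is constant between these intervals. The second map sends each point to the nearest anchor in $\mathcal A_0$. The closing step is linear interpolation from $\mathcal A_0$, which is an overwrite.

A **group** of level $j$ consists of $d-1$ consecutive V-cycles of level $j$, one in each direction.

The *parts* of a V-cycle are its own steps and the V-cycles inserted directly into its pinches.

### 3.3. Gradient Analysis for the Scheme

Let $T_1,\dots,T_N$ be all the steps of a V-cycle of level $J$, including those of the inserted V-cycles. Step $t$ leads from time $t-1$ to time $t$. Write $T_{t,s}=T_t\cdots T_{s+1}$, and let $\nabla$ now denote the full discrete gradient on $\mathbb Z^{d-1}$.

**Theorem 3.3.** *If $u_0=0$ and $u_t=T_tu_{t-1}+g_t$ with $g_t\in\ell^2(\mathbb Z^{d-1})$, then*
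$$\sum_{t=1}^N\|\nabla u_t\|^2\lesssim\sum_{t=1}^N\|g_t\|^2 .$$

The proof uses four lemmas, proved in Appendices A.1–A.4. The first says that a complete V-cycle causes no amplification at all. This exactness matters because each small V-cycle is repeated many times.

**Lemma 3.4.** *A pinch of level $i$ has between $2^i$ and $3\cdot2^i$ steps, and a V-cycle of level $j$ has between $2^j$ and $11\cdot2^j$ steps. Every factor of a V-cycle is neutral. Every factor of a group of level $j$ is a mixer of width $\lambda_j$.*

Near a throat, the amplification is large. The next two lemmas show that it is small on average, first within a V-cycle and then on any time interval.

**Lemma 3.5.** *Let a V-cycle occupy the time interval $[t_-,t_+]$.*

*(a) For $t\in[t_-,t_+]$, we have $\alpha(T_{t,t_-})\lesssim1$ and $\beta(T_{t_+,t})\lesssim1$.*

*(b) For $1\le\ell\le t_+-t_-$,*
$$\sum_{t=t_-}^{t_-+\ell}\beta(T_{t,t_-})\lesssim\ell,\qquad\sum_{t=t_+-\ell}^{t_+}\alpha(T_{t_+,t})\lesssim\ell .$$

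**Lemma 3.6.** *For every $\ell\ge1$, with all times restricted to $[0,N]$,*
$$\sup_t\sum_{t-\ell\le s\le t}\alpha(T_{t,s})\lesssim\ell,\qquad\sup_s\sum_{s\le t\le s+\ell}\beta(T_{t,s})\lesssim\ell .$$

**Lemma 3.7.** *There is a power of two $\ell_0\lesssim1$ such that every subinterval of $[0,N]$ with $\ell\ge\ell_0$ steps contains a complete group whose level $j$ satisfies $\ell\lesssim\lambda_j$.*

*Proof of Theorem 3.3.* Fix a direction $\omega$. Since $u_t=\sum_{s\le t}T_{t,s}g_s$, we must bound the operator with entries $\nabla_\omega T_{t,s}$. By (3.2), its restriction to $t-s<2\ell_0$ has norm $\lesssim1$.

For a power of two $\ell\ge\ell_0$, consider the entries with $2\ell\le t-s<4\ell$. Divide them into blocks according to the integer $r$ with $(r-1)\ell<s\le r\ell$. For every pair in one block, $[s,t]$ contains $[r\ell,(r+1)\ell]$. By Lemma 3.7, this interval contains a group $G$, occupying $[s_*,t_*]$, whose width $\lambda$ satisfies $\ell\lesssim\lambda$. By Lemma 3.4, (3.2) and (3.3),
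$$\begin{aligned}\|\nabla_\omega T_{t,s}\|^2&\le\frac4{\lambda^2}\,\beta(T^\omega_{t,t_*})\Big(\prod_{\omega'\ne\omega}\alpha(T^{\omega'}_{t,t_*}G^{\omega'})\Big)\alpha(T_{s_*,s})\\&\lesssim\ell^{-2}\beta(T_{t,t_*})\,\alpha(T_{s_*,s}).\end{aligned}$$
By Lemma 3.6, the sum of these bounds over the block is $\lesssim1$. Hence the block has norm $\lesssim1$. Each $s$ belongs to one block and each $t$ to at most three, so all blocks for this $\ell$ together have norm $\lesssim1$. There are at most $J+4$ values of $\ell$. ∎

## 4. Orders on Unstructured Meshes

### 4.1. Realization of the Scheme

An acyclic orientation of a mesh specifies the successors of each vertex. If every vertex has a successor, it also defines a *walk*, which moves from $K$ to a successor $K'$ with probability proportional to $c_{K,K'}$.

We cannot choose these probabilities freely. Nevertheless, the walk can imitate any sequence of steps. Thin connected sets of vertices copy values, and a junction between two such sets forms an average with some weight bounded away from $0$ and $1$. Repeated subdivision of an interval then approximates any prescribed weight, much as in the interval algorithm for simulating a coin [9]. The details are in Appendix A.5.

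**Lemma 4.1.** *Let $(T_t)_{t\in\mathbb Z}$ be steps and let $m\ge R$ be even. There are numbers $1\le\rho_1,\rho_2\le H\le Cm^3$, depending only on $d,\Theta,R,m$, with the following property. Every $\Theta$-mesh has an acyclic orientation in which each vertex has a successor, together with distinct* marker *vertices $K(t,y)$, $(t,y)\in\mathbb Z\times\mathbb Z^{d-1}$, such that:*

*(a) $K(t,y)$ is within distance $\rho_1$ of $(t\rho_1,y\rho_2)$;*

*(b) every directed path with at least $H$ edges visits a marker after its starting vertex;*

*(c) the next marker visited by the walk from $K(t,y)$ is some $K(t-1,y')$ with $|y'-y|\le CR$, and its distribution $\widetilde T_t(y,\cdot)$ satisfies*
$$\sum_{y'}|\widetilde T_t(y,y')-T_t(y,y')|\le CR/m .$$

### 4.2. Condition Number Analysis

*Proof of Theorem 2.3.* Take $J=\lceil\log_2(n+4)\rceil$, so that $N\ge n+4$. Extend $T_1,\dots,T_N$ by arbitrary steps to all $t\in\mathbb Z$. The integer $m\lesssim1$ will be fixed below. Choose the origin so that $\mathcal V$ lies in the slab $2\rho_1\le x_1\le2\rho_1+n$, and apply Lemma 4.1.

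Extend the orientation on $\mathcal V$ to a total order. Each $K\in\mathcal V$ has a successor in the mesh, so $\sigma_K>0$ or $b_K>0$. The order is therefore admissible.

Extend $v\in\mathbb R^{\mathcal V}$ by zero. For each mesh vertex $K$, let $r_K$ be $v_K$ minus the weighted average of $v$ over all successors of $K$ in the mesh. There are three cases:

- If $K\in\mathcal V$ has no neighbor outside $\mathcal V$, then $r_K=v_K-\bar v_K$.
- If $K\in\mathcal V$ has such a neighbor, then $b_K\ge\Theta^{-1}$. Here $r_K$ equals $v_K$ or a convex combination of $v_K$ and $v_K-\bar v_K$.
- If $K\notin\mathcal V$, then $|r_K|$ is at most the sum of $|v_{K'}|$ over its neighbors in $\mathcal V$. All of these have $b_{K'}\ge\Theta^{-1}$.

Since degrees are bounded, Lemma 2.5 gives
$$\sum_Kr_K^2\le C\langle Mv,v\rangle. \tag{4.1}$$

Follow the walk from $K$ until its next marker. It visits no vertex twice, so
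$$\big|v_K-\mathbb E\,v_{\text{next marker}}\big|\le r_K^*:=\sum_{|K'-K|\le2\Theta H}|r_{K'}|,\qquad\sum_K(r^*_K)^2\le CH^{2d}\sum_Kr_K^2. \tag{4.2}$$
Set $u_t(y)=v_{K(t,y)}$. Then $u_t=0$ for $t\le0$ and for $t\ge N$, and
$$u_t=\widetilde T_tu_{t-1}+f_t,\qquad\sum_t\|f_t\|^2\le CH^{2d}\sum_Kr_K^2.$$
The oscillation of a function on a box is at most the sum of the absolute values of its gradient there. Both $T_t$ and $\widetilde T_t$ preserve constants and have range at most $CR$. Hence
$$\|(\widetilde T_t-T_t)u\|\le CR^{d+1}m^{-1}\|\nabla u\|,\qquad\|(\widetilde T_t-I)u\|\le CR^d\|\nabla u\|.$$

Apply Theorem 3.3 with $g_t=f_t+(\widetilde T_t-T_t)u_{t-1}$. Its constant does not depend on $m$, so we can choose $m\lesssim1$ large enough to absorb the second term. Then $H\lesssim1$, and
$$\sum_t\big(\|\nabla u_t\|^2+\|u_t-u_{t-1}\|^2\big)\lesssim\sum_Kr_K^2. \tag{4.3}$$

For a mesh edge $\{K,K'\}$, the next markers from both endpoints have their indices in one box of side $CH$ in $\mathbb Z^d$. By (4.2), $|v_K-v_{K'}|$ is at most $r^*_K+r^*_{K'}$ plus the oscillation of $u$ on that box. Each index lies in the boxes of $\lesssim1$ edges. Squaring and summing, and using (4.3) and (4.1), we obtain
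$$\sum_{\{K,K'\}}c_{K,K'}(v_K-v_{K'})^2\lesssim\langle Mv,v\rangle .$$
Lemma 2.5 also bounds $\sum_Kb_Kv_K^2$ by $\langle Mv,v\rangle$. Therefore $\langle Mv,v\rangle\le\langle Av,v\rangle\lesssim\langle Mv,v\rangle$. ∎

## 5. Conclusion

For Dirichlet problems on the meshes of Definition 2.1, the growth rate $h^{-1}$ associated with MILU can be removed by reordering. A suitable order gives a polylogarithmic condition number with the same recurrence, storage and work per iteration. The LECN cannot certify this behavior, so minimizing it is a different problem from minimizing the condition number.

We have not optimized $\gamma$. The parameters in (3.1) are too large for practical grids, and we make no claim of practical speedup. It remains open to find the best exponent and simpler orders with similar behavior. Neumann conditions and estimates uniform over arbitrarily graded trees are also not treated here.

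## Appendix A. Technical Proofs

For $i\le J$ we use the elementary bounds
$$\sum_{k\le2^i}\frac1k\le J+1,\qquad\sum_{k\le2^i}2^{\nu(k)}\le(J+1)2^i,\qquad\sum_{k\le2^i}\frac{2^{\nu(k)}}k\le(J+1)^2. \tag{A.1}$$

### A.1. Proof of Lemma 3.4

*Lengths.* A pinch of level $i$ has $2^{i+1}-1$ steps of its own. By induction, its inserted groups have at most $22d(J+1)2^i/\Lambda\le2^i$ steps in total.

Let $X_1,\dots,X_{2j}$ be the pinches of a V-cycle of level $j$, with levels $i_1,\dots,i_{2j}$. Since $\sum_r2^{i_r}\le3\cdot2^j$, the V-cycle has at most $9\cdot2^j+2$ steps. This proves the length bounds. In particular, a group of level $j$ has range at most $33d\lambda_j$.

*Drift of labels.* Consider a pinch of level $i$ in its own direction, and write $\lambda=\lambda_i$. The map $\Phi_k^{-1}$ has Lipschitz constant $2^i/k$. Thus a move from index $k$ links only sites whose labels differ by at most $2\lambda/(Rk)$. A group inserted at index $k$ links only sites whose labels differ by at most $33d\lambda2^{\nu(k)}/(\Lambda k)$. By (A.1) and (3.1),
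$$\text{within one half of a pinch, dependence spreads by at most }\lambda/200\text{ in the labels.} \tag{A.2}$$

Call a sequence *$i$-flat* if it is constant within distance $\lambda_i/20$ of each anchor in $\mathcal A_i$. We record two consequences of (A.2).

**(F1)** *For any input, the output of the pinch is $(i+1)$-flat and, if $i\ge1$, $(i-1)$-flat. Its values on $\mathcal A_{i\pm1}$ depend only on the values read at the throat.*

Indeed, after the throat the state is constant on the labels at distance less than $\lambda/8$ from each of $a+\lambda/4$, $a+\lambda/2$ and $a+3\lambda/4$. These constants survive within distance $\lambda/10$. As $a$ ranges over $\mathcal A_i$, these points include $\mathcal A_{i+1}$ and $\mathcal A_{i-1}$.

**(F2)** *If the input is $i$-flat, the output depends only on its values on $\mathcal A_i$. On $\mathcal A_{i\pm1}$, the output is the linear interpolant of those values.*

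Indeed, just before the throat the anchor values survive on the labels within $\lambda/20-\lambda/200>\lambda/32$ of the anchors. This covers the reading sites and all sites that are not overwritten.

*The complete V-cycle.* Put $i_{2j+1}=0$, and regard the closing step as $X_{2j+1}$. The opening step produces a $0$-flat state. By (F1), the input to each $X_r$ is $i_r$-flat.

Let $\mathcal C_r$ map the input of the V-cycle to the anchor values at the start of $X_r$. Let $\mathcal D_r$ map the anchor values of an $i_r$-flat state at that time to the output of the V-cycle. By (F2), these maps do not depend on the inserted groups. They are compositions of the following maps.

| Map | Column sums |
|---|---|
| Averaging $\tilde u$ over intervals of length $R$ | $1/R$ |
| Averaging pairs, from $\mathcal A_i$ to $\mathcal A_{i+1}$ | $1/2$ |
| Interpolating at quarter points, from $\mathcal A_i$ to $\mathcal A_{i-1}$ | $2$ |
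| Interpolating from $\mathcal A_0$ to $\mathbb Z$ | $R$ |

Each is nonnegative and preserves constants, monotonicity and $\iota$. Defining hats as before, using differences between consecutive anchors, we obtain
$$\mathcal C_r^\top\mathbf 1=\lambda_{i_r}^{-1}\mathbf 1,\qquad\mathcal D_r^\top\mathbf 1=\lambda_{i_r}\mathbf 1,\qquad\widehat{\mathcal D}_r\mathbf 1=\lambda_{i_r}^{-1}\mathbf 1. \tag{A.3}$$

The factor of the V-cycle in its own direction is $Q=\mathcal D_r\mathcal C_r$. It has unit column sums and fixes $\iota$, so it is neutral. Choose $r$ with $i_r=j$. Then (A.3) bounds the entries of $Q$ and $\widehat Q$ by $1/\lambda_j$, and
$$\|\nabla Q\|\le2\|\widehat{\mathcal D}_r\|\,\|\mathcal C_r\|\le2/\lambda_j.$$
The other factors are products of factors of inserted V-cycles, so they are neutral by induction. Multiplying $Q$ by neutral kernels on either side preserves its entry and gradient bounds. This proves the assertion about groups. ∎

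### A.2. Proof of Lemma 3.5

(a) First consider the factor in the direction of the V-cycle. Suppose that $t$ lies in the pinch $X_r$, and put $\lambda=\lambda_{i_r}$.

If $r\ge2$, then (F2) applied to $X_{r-1}$ gives $T_{t,t_-}=B\,\mathcal C_{r-1}$. Here $B$ extends anchor values to the nearest sites and evolves them from the start of $X_{r-1}$ to time $t$. It is nonnegative, has unit row sums and has range at most $C\lambda$. Its column sums are therefore at most $C\lambda$, and (A.3) gives $\alpha(T_{t,t_-})\le C$.

If $r\le2j-1$, then (F1) applied to $X_{r+1}$ gives $T_{t_+,t}=\mathcal D_{r+2}B'$. Here $B'$ evolves to the end of $X_{r+1}$ and restricts to the anchors. Since $|B'\iota-\iota|\le C\lambda$, (A.3) gives $\beta(T_{t_+,t})\le C$.

In all remaining cases, the kernel is neutral or has range at most $CR$, so the bound $CR$ holds.

For another direction $\omega$, take the outermost inserted V-cycle of direction $\omega$ that is in progress at time $t$. Outside it, the factor in direction $\omega$ is a product of identities and factors of complete V-cycles, and hence is neutral. The preceding bounds apply to that V-cycle. If there is none, the whole factor is neutral. Multiplying over the directions proves (a).

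(b) Let $t$ be a time between two parts of the V-cycle, at index $k$ in a pinch of level $i$. Put $\lambda=\lambda_i$. We claim that
$$\beta(T_{t,t_-})\le32\lambda/k,\qquad\alpha(T_{t_+,t})\le32\lambda/k. \tag{A.4}$$
Only the factor in the direction of the pinch matters, since the others are neutral.

By (3.4) and neutrality, a product $B$ of consecutive parts within one half, leading from index $k$ to index $k'$, satisfies
$$\alpha(B),\ \beta(B)\le32\max(k/k',k'/k). \tag{A.5}$$
To see this, multiply the slope ratios on the cores and off the cores. Both products telescope, and the slopes off the cores lie in $[1,32]$.

Also, a site whose label is at least $\lambda/40$ from the anchors lies at distance more than $3$ inside the image of a core. At such sites, only the core slope enters (3.4).

For the first bound in (A.4), let $w=\nabla T_{t,t_-}\iota$. Just after the throat, $0\le w\le\lambda$. During the second half, the state stays constant on the labels within $\lambda/10$ of each anchor, by (F2) and (A.2). Thus the move from $k$ to $k+1$ multiplies $\|w\|_\infty$ by at most $k/(k+1)$, and inserted groups do not increase it. Hence $w\le\lambda/k$ in the second half, and $w\le R$ at its end. We also have $w\le R$ after the opening step. Now (A.5) gives the claim in every first half.

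For the second bound, let $\mu=T_{t_+,t}^\top\mathbf 1$ and proceed backward in time. By (F1) and (A.3), just before the throat $\mu$ is supported on the reading sites and is at most $\lambda$. By (A.2), its support in the first half has labels at least $\lambda/32-\lambda/200>\lambda/40$ from the anchors. Passing backward from index $k$ to $k+1$ therefore multiplies $\|\mu\|_\infty$ by at most $k/(k+1)$. Hence $\mu\le\lambda/k$ in the first half, and $\mu\le R$ at its start. We also have $\mu\le R$ before the closing step. Now (A.5) gives the claim in every second half. This proves (A.4).

Set $\Gamma=128R(J+1)$. We show by induction on $i$ that each of the two sums in (b), when taken over the times of a pinch of level $i$, is at most $\Gamma2^i$. By the induction hypothesis, the corresponding sums for an inserted V-cycle of level $j'$, measured from its own endpoints, are at most $2+3\Gamma2^{j'}\le4\Gamma2^{j'}$. By submultiplicativity, (A.4), (A.1) and (3.1), the sum over the pinch is at most
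$$2\sum_{k\le2^i}\frac{32R2^i}k\Big(1+\frac{4d\Gamma2^{\nu(k)}}\Lambda\Big)\le64R2^i\Big(J+1+\frac{4d\Gamma(J+1)^2}\Lambda\Big)\le\Gamma2^i .$$

Finally, consecutive pinches differ in level by one, and the first and last have levels $0$ and $1$. Thus the pinches meeting the first or last $\ell$ steps satisfy $\sum2^{i_r}\le C\ell$. This proves (b). ∎

### A.3. Proof of Lemma 3.6

Fix $t$. The terms $s=t$ and $s=t-1$ are bounded by (3.2). For any other $s$, let $W$ be the smallest V-cycle containing the steps $s+1$ and $t$. At most $J$ V-cycles contain step $t$, so it suffices to sum over the $s$ belonging to one $W$.

Let $P$ and $P'$ be the distinct parts of $W$ containing these two steps. Write
$$T_{t,s}=T_{t,\operatorname{start}(P')}\,B_P\,T_{\operatorname{end}(P),s},$$
where $B_P$ is the product of the parts strictly between them. The leftmost operator has $\alpha\lesssim1$, by Lemma 3.5(a) or (3.2). Let $k(P)$ be the index at the end of $P$. We claim that
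$$\alpha(B_P)\lesssim1+\ell/k(P). \tag{A.6}$$

The operator $B_P$ is neutral except in the direction of $W$, and its range is at most $3R\ell$. If $k(P)<4\Lambda$, then (3.2) proves the claim.

Otherwise, continue from $P$ to the next index that is a power of two. If $P$ is already at the last index of its pinch, continue to the first index of the next pinch, which exists because the last pinch has level $1$. The index $k_*$ reached satisfies $k(P)/2\le k_*\le2k(P)$. A group $G$ of width $Rk_*/\Lambda$ is inserted there.

If $B_P$ ends before $G$ is complete, then $\alpha(B_P)\le64$ by (A.5). Otherwise $B_P=B''GB'$ with $\alpha(B')\le64$, and (3.3) gives $\alpha(B''G)\le C(1+\Lambda\ell/k_*)$. This proves (A.6).

Let $|P|$ be the number of steps in $P$, and let $\ell_P\le|P|$ count the values of $s$ assigned to $P$. Then $\sum_P\ell_P\le\ell$. By Lemma 3.5(b), or by (3.2) if $P$ is a single step, the required sum is
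$$\lesssim\sum_P\Big(1+\frac\ell{k(P)}\Big)\ell_P\le\ell+\ell\sum_P\frac{|P|}{k(P)}\lesssim\ell .$$
The last estimate follows from (A.1), since $W$ has at most $2J$ pinches.

For the second assertion, fix $s$ and use the same factorization. The rightmost operator has $\beta\lesssim1$. Let $k$ be the index at the start of $P'$, and search backward from $P'$ for a group $G$ as above. When the middle operator contains $G$, it has the form $B'GB''$ with $\beta(B')\le64$. The bound on $\beta(GB'')$ in (3.3) then shows that the middle operator has $\beta\lesssim1+\ell/k$, and the other cases follow from (3.2) and (A.5) as before. Summing over $t$ with the first estimate in Lemma 3.5(b) completes the proof. ∎

### A.4. Proof of Lemma 3.7

It suffices to find a complete pinch of level $i$ with $\ell\lesssim2^i$. For a sufficiently large $\ell_0\lesssim1$, this forces $i>q$, and the pinch then begins with a group of level $i-q$.

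Let $W$ be the smallest V-cycle containing the interval. The interval consists of complete parts of $W$, possibly preceded by a final segment of an inserted V-cycle and followed by an initial segment of another.

Suppose one of these two segments has at least $\ell/3$ steps. If its largest complete pinch has level $i$, then it meets only pinches of level at most $i+1$, with each level occurring at most twice. Its length is thus at most $C2^i$, as required.

Otherwise, the complete parts have at least $\ell/3$ steps. Let $j$ be the largest level of a V-cycle among them, with $j=0$ if there is none. Within one half of a pinch of $W$, they cannot pass through an index divisible by $2^{j+q+1}$. They therefore cover at most $2^{j+q+1}+1$ indices, and meet at most $2^{j-j'+2}$ groups of each level $j'\le j$. Their length within this half is $\lesssim2^j$. Since $W$ has at most $4J$ halves, $\ell\lesssim2^j$. For large $\ell_0$ we have $j\ge1$, and a V-cycle of level $j$ contains a pinch of level $j$. ∎

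### A.5. Proof of Lemma 4.1

*Step 1: Elementary operations.* On the finer lattice $m^{-1}\mathbb Z^{d-1}$, an *elementary operation* is a simultaneous update
$$u(y)\leftarrow(1-p(y))u(y)+p(y)u(y+e/m),\qquad0\le p(y)\le1,$$
where $e$ is a signed coordinate vector, the same for all $y$.

Let $\pi:\mathbb Z\to\mathbb Z$ be nondecreasing with $|\pi(y)-y|\le r$, in units of the fine spacing. The resampling $u\mapsto u\circ\pi$ takes $2r$ elementary operations with $p\in\{0,1\}$. To see this, put
$$\pi_{k,l}(y)=\max\big(y-l,\min(\pi(y),y+k)\big).$$
By monotonicity, $\pi_{k+1,0}(y)$ equals $\pi_{k,0}(y)$ or $\pi_{k,0}(y+1)$. Likewise, $\pi_{r,l+1}(y)$ equals $\pi_{r,l}(y)$ or $\pi_{r,l}(y-1)$. This leads from the identity to $\pi_{r,r}=\pi$.

We approximate a move $T_\phi$, from integer sites to integer sites, as follows. Items 2–4 act in the direction of the move.

1. Resample by $x\mapsto\lceil x\rceil$ in every direction. Every site now copies an integer site.
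2. For $r=1,\dots,m-1$ in turn, average the sites $y+r/m$, $y\in\mathbb Z$, with their left neighbors, giving the neighbor weight $(m-r)/(m-r+1)$. This produces $\tilde u$.
3. Resample by $x\mapsto\lfloor m\phi(x)\rfloor/m$.
4. Form running averages of the $m$ sites in $[y-\frac12,y+\frac12)$, and shift the final average to $y$.

This takes $\mathcal O(Rm)$ operations. Each entry of $T_\phi$ is the integral of a hat function composed with $\phi$. This integrand has total variation at most $2$, and the hat function is $1$-Lipschitz. Each entry is therefore approximated within $3/m$, and each row within $CR/m$ in $\ell^1$. The same bounds hold for a step.

*Step 2: Wires.* We *place* mesh vertices one at a time. The successors of a vertex are its previously placed neighbors, so later placements do not affect them. The walk selects each successor with probability at least some $\delta=\delta(d,\Theta)>0$.

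A *wire* is a finite set with a distinguished *root*, such that every other vertex of the set has a successor and has all its successors in the set. A walk that enters a wire must pass through its root.

For a polygonal line $\zeta$, its *tube* consists of the vertices within distance $1$ of $\zeta$, together with the paths from (M3) between those at mutual distance at most $3$. By (M1)–(M3), the tube is connected and lies within $r_0=1+\Theta^2$ of $\zeta$.

Set $\rho=100r_0$. We draw axis-parallel lines that stay at least $\rho$ apart, except next to prescribed contact points. At a contact, one line leaves another at a right angle or continues it. Contact points are at least $2\rho$ apart. Consequently, tubes of different lines can be adjacent only near contacts.

We attach a wire along a new line as follows. Remove the initial segment of length $\rho$, and let $U$ be the tube of the remainder. Follow a mesh path from $U$, along the initial segment, to a placed vertex within $2r_0$ of the contact point. Stop at the first vertex $z$ that has a placed neighbor. It lies within $10r_0$ of the contact point. Place $z$, and then place the traversed path and $U$ in breadth-first order from $z$. This is a wire with root $z$. If it is attached to another wire, the walk passes from the new wire to the old one with probability one.

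*Step 3: Junctions.* Let wires $Y_0$ and $Y_1$ run in parallel at distance $4\rho$, and draw a crossbar between them. In its tube, take a shortest path $z_1,\dots,z_k$ from the closed graph neighborhood of $Y_0$ to that of $Y_1$. This path has no chords and is disjoint from both wires. Only $z_1$ is adjacent to $Y_0$, and only $z_k$ is adjacent to $Y_1$.

The path passes within $2r_0$ of the midpoint of the crossbar. Construct a new wire $Z$ starting there, treating the path as placed. Its root $z$ is adjacent to some $z_i$ with $1<i<k$, and to neither old wire. Now place the vertices in the order
$$z_1,\dots,z_{i-1},\qquad z_k,\dots,z_{i+1},\qquad z_i,\qquad Z.$$
From $z$, the walk goes to $z_i$ with probability at least $\delta$. From there it goes toward each end of the path with probability at least $\delta$, and it cannot turn back. Thus a walk from $Z$ enters $Y_1$ with some probability in $[\delta^2,1-\delta^2]$, and otherwise enters $Y_0$.

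*Step 4: Prescribed probabilities.* Suppose that two input wires and a target $p\in[0,1]$ are given. The *value* of a later wire is the probability that the walk from it reaches the second input. Attach one wire to each input and run the two side by side. Their values are $p_0=0$ and $p_1=1$.

Given two such wires with $p_0\le p\le p_1$, form a junction whose output runs between them. Its value splits $[p_0,p_1]$ into two intervals, each of relative length at most $1-\delta^2$. Keep the two adjacent wires whose values enclose $p$, end the third, and continue the kept wires back to spacing $4\rho$.

After $\mathcal O(\log m)$ rounds, $p_1-p_0\le m^{-2}$. Attach an output wire to the wire whose value is nearer to $p$. The error is at most $m^{-2}$, and it is zero if $p\in\{0,1\}$. We call this arrangement a *gate*. Its drawing has no crossings and fits in a planar strip of width $10\rho$ and length $\mathcal O(\rho\log m)$. It contains $\mathcal O(\log m)$ vertices.

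*Step 5: Assembly.* Assign the fine site $y$ to the line $\mathbb R\times\{\rho_2y\}$, where $\rho_2=10\rho m$. Give each elementary operation its own slab in the first coordinate. Within that slab, put the gate for $y$ in the strip between the lines of $y$ and $y+e/m$, and return its output to the line of $y$.

These strips lie side by side or in parallel planes, so there are no crossings even when $d=2$. Each input wire supplies two gates, which are attached at separate points, and then ends. Near these points the input wire is a fixed tube, so the gates can be constructed independently. Orient them in the order of their slabs.

Pad all steps to the same number of operations, and all gates to the same length. Let $\rho_1=\mathcal O(Rm\log m)$ be the resulting length of a step. Define $K(t,y)$ to be the root of the wire carrying the integer site $y$ after step $t$. This gives (a).

Item 1 of Step 1 is realized exactly. Hence every directed path from $K(t,y)$ passes through a marker of time $t-1$. There are $\mathcal O(Rm)$ operations in between, each with displacement at most $1/m$ and row error at most $2m^{-2}$. Together with Step 1, this gives (c). From any placed vertex, a directed path reaches a marker within two steps, and hence within $\mathcal O(Rm\log m)$ edges.

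It remains to orient the edges at unplaced vertices. These vertices are within graph distance $\mathcal O(\log m)$ of the placed set. Color the mesh properly with a bounded number of colors. Direct edges from unplaced vertices to placed ones. Between unplaced vertices, direct edges toward the lexicographically smaller pair (distance to the placed set, color).

The orientation remains acyclic, and the successors of placed vertices do not change. Every unplaced vertex has a successor, and each directed path from it enters the placed set within $\mathcal O(\log m)$ edges. Since $R\le m$, property (b) holds with $H=Cm^3$. ∎
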